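\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\FF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cl}{\operatorname{cl}}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\title{Sharp Duality Gap Bounds for Sums of Powers of Norms\\ in Abstract Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

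\begin{document}
\maketitle

\begin{abstract}
Bui, Burachik, Kruger and Yost proved a subdifferential sum rule for the abstract linear functions $ax^2$ on $\R$, and asked whether it extends to quadratic forms on $\R^n$. It fails for every $n\ge2$, and we determine by how much. For sums of squared norms, the rule at the origin holds after dilating the sum of the subdifferentials by the factor $1+\frac2\pi(n-1)$. When the number of summands is unrestricted, this factor is optimal in every dimension. It is also the supremum of the ratio of the primal to the dual value when such a sum is minimized over a level set of a quadratic form. We then take forms of degree $2k$ as abstract linear functions and $2k$th powers of norms as summands. The $k$th root of the optimal factor is of order $1+n/k$, with absolute constants, for all $n$ and $k$ and any number $m\ge2$ of summands. For $k\ge2$, the lower bound comes from an elementary construction with two norms.
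\end{abstract}

\noindent\textbf{AMS classification:} 52A01; 49N15; 46B07; 52A21; 90C26

\section{Introduction}

In \emph{abstract convexity}, a prescribed family $\LL$ of functions takes over the role of linear functionals in the definitions of conjugates and subdifferentials; see \cite{Rub}. The problem of minimizing a sum $f_1+\dots+f_m$ then has a dual problem whose multipliers belong to $\LL$. The quality of this dual depends on how well a minorant of the sum can be split into minorants of the summands.

Bui, Burachik, Kruger and Yost \cite{BBKY} carried the zero duality gap conditions of \cite{BBY} over to this setting. Their conditions are all equivalent in the presence of the sum rule
\begin{equation}\label{SR}
\partial_\eps\Big(\sum_{i=1}^m f_i\Big)(x)=\bigcap_{\eta>0}\cl\bigcup_{\substack{\eps_i\ge0\\ \eps_1+\dots+\eps_m=\eps+\eta}}\ \sum_{i=1}^m\partial_{\eps_i}f_i(x).
\end{equation}
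They verified \eqref{SR} for abstract convex functions when $\LL=\{ax^2:a\in\R\}$. Their first open question \cite[Section 6]{BBKY} asks, among other things, whether it remains true for quadratic forms on $\R^n$. Other conditions for abstract sum rules are given in \cite{JRW,DSU}, and primal-dual algorithms based on quadratic minorants are studied in \cite{BT}.

A planar example shows that the answer is negative (Example~\ref{E:plane}). Our purpose is to find the best statement that survives, and to decide how much can be gained by raising the degree. We let $\LL$ consist of the forms of degree $2k$ on $\R^n$, and consider the summands $f_i=\|\cdot\|_i^{2k}$, where $\|\cdot\|_i$ are arbitrary norms. These functions are finite, convex in both senses, and have abstract subgradients everywhere. At $x=0$, rule \eqref{SR} is the case $K=1$ of the inclusion
\begin{equation}\label{Incl}
\partial\Big(\sum_{i=1}^m f_i\Big)(0)\subset K\sum_{i=1}^m\partial f_i(0).
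\end{equation}
Any $K$ satisfying \eqref{Incl} bounds the ratio of the primal to the dual value when $\sum_if_i$ is minimized subject to $q(x)=1$, $q\in\LL$. Let $\Gamma_k(n,m)$ be the least $K\ge1$ that works for all choices of $m$ norms. We prove that
\begin{equation}\label{Main1}
\sup_{m\ge2}\Gamma_1(n,m)=1+\frac2\pi(n-1),
\end{equation}
and that, with an absolute constant $\kappa>0$,
\begin{equation}\label{Main2}
\kappa\Big(1+\frac nk\Big)\le\Gamma_k(n,m)^{1/k}\le e\Big(1+\frac nk\Big)\qquad(n,k\ge1,\ m\ge2).
\end{equation}
The lower bounds are proved for the ratio of the primal and dual values itself.

The closest earlier results we know of concern a single norm. John's theorem, and its extension to higher degrees by Barvinok \cite{Bar}, approximate $\|\cdot\|^{2k}$ by a form within the factor $\binom{n+k-1}k$. This gives the upper bound in \eqref{Main2} at once, and the bound $n$ in place of \eqref{Main1}. A badly approximable norm does not by itself produce a duality gap: if all summands coincide, then \eqref{Incl} holds with $K=1$. The lower bound in \eqref{Main2} shows that, in the worst case, optimal multipliers nevertheless improve on separate approximation of the summands by a factor of at most $C^k$, with $C$ absolute.

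Several of our tools are classical. Comparison with a Gaussian vector of prescribed covariance underlies the theorems of Kwapie\'n and Maurey on spaces of type 2; see \cite{TJ}. Randomization with prescribed covariance is also used to analyze semidefinite relaxations \cite{Nes,NRT}. For $k=1$, the lower bound in \eqref{Main2} is an application of Kashin's theorem \cite{Kas}. For $k\ge2$, we split a signed measure with vanishing moments into its positive and negative parts, a standard device in the theory of approximate degree; cf.\ \cite{BIVW}.

Section~\ref{S2} relates \eqref{Incl} to duality and records the general upper bound. Section~\ref{S3} treats quadratic forms. It identifies the optimal factor for linear images of any given norm, and deduces \eqref{Main1}. Section~\ref{S4} contains the construction in higher degrees and the proof of \eqref{Main2}. Some remaining questions are collected in Section~\ref{S5}.

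\section{Preliminaries on Forms as Abstract Linear Functions}\label{S2}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\ell_p}$ for the $\ell_p$ norm, $\one$ for a vector of ones, and $\delta_x$ for the unit mass at $x$. A signed measure $\eta$ has positive and negative parts $\eta^\pm$ and total variation norm $\|\eta\|$.

\subsection{Subdifferentials at the Origin}

Let $\LL_k$ be the vector space of real forms (homogeneous polynomials) of degree $2k$ on $\R^n$, and let $\HH_k:=\LL_k+\R$. Since $\LL_k$ is finite dimensional, pointwise convergence gives its usual topology. A function is \emph{$\LL_k$-convex} (\emph{$\HH_k$-convex}) if it is a supremum of members of $\LL_k$ (of $\HH_k$). Conjugates and $\eps$-subdifferentials are given by
\begin{align*}
f^*(l)&:=\sup_{x\in\R^n}\{l(x)-f(x)\},\qquad l\in\LL_k,\\
\partial_\eps f(x)&:=\{l\in\LL_k: f(y)-f(x)\ge l(y)-l(x)-\eps\ \text{ for all }y\in\R^n\},
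\end{align*}
and $\partial f:=\partial_0f$.

Denote by $\FF_k$ the set of continuous functions $f:\R^n\to[0,\infty)$ with $f(tx)=t^{2k}f(x)$ for all $t\in\R$, and by $\NN_k\subset\FF_k$ the set of $2k$th powers of norms. If $B^*$ is the dual unit ball of $\|\cdot\|$, then $\|x\|^{2k}=\max_{u\in B^*}\langle u,x\rangle^{2k}$. Hence every member of $\NN_k$ is $\LL_k$-convex and has a nonempty subdifferential at every point.

\begin{proposition}\label{P:basic}
Let $f,f_1,\dots,f_m\in\FF_k$.
\begin{enumerate}
\item For every $\eps\ge0$, $\partial_\eps f(0)=\{l\in\LL_k:l\le f\}$. The conjugate $f^*$ equals $0$ on this set and $+\infty$ elsewhere.
\item The set $S:=\sum_i\partial f_i(0)$ is closed, convex and contains $0$. If $l\in S$, $l'\in\LL_k$ and $l'\le l$, then $l'\in S$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By homogeneity, $\sup(l-f)$ is $0$ if $l\le f$, and $+\infty$ otherwise.

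(ii) Each $\partial f_i(0)$ is closed, convex and contains $0$. If $l=\sum_il_i$ with $l_i\le f_i$, then $l-\sum_{j\ne i}f_j\le l_i\le f_i$. Thus the $l_i$ stay bounded when $l$ does, and passing to subsequences shows that $S$ is closed. For the last assertion, replace $l_1$ by $l_1+l'-l$.
\end{proof}

\begin{definition}
For $f_1,\dots,f_m\in\FF_k$, let $\gamma(f_1,\dots,f_m)\in[1,+\infty]$ be the infimum of the numbers $K\ge1$ satisfying \eqref{Incl}. Set
\[
\Gamma_k(n,m):=\sup\{\gamma(f_1,\dots,f_m):f_1,\dots,f_m\in\NN_k\}.
\]
\end{definition}

\begin{remark}\label{R:gamma}
\begin{enumerate}
\item By Proposition~\ref{P:basic}, the infimum is attained when finite, and \eqref{SR} holds at $x=0$ if and only if $\gamma(f_1,\dots,f_m)=1$.
\item In \cite[Section 3]{BBKY}, a constant multiplies the tolerance instead: $\partial_\eps(\sum_if_i)(x)\subset\sum_i\partial_{K\eps}f_i(x)$. At $x=0$, this condition also says that $\gamma(f_1,\dots,f_m)=1$, whatever the value of $K$.
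\item Replacing $f_m$ by two copies of $f_m/2$ changes neither side of \eqref{Incl}. Hence $\Gamma_k(n,m)$ is nondecreasing in $m$.
\end{enumerate}
\end{remark}

\subsection{Primal and Dual Problems}

Let $f_1,\dots,f_m\in\FF_k$, and let $q\in\LL_k$ take a positive value. The indicator function of $\{q=1\}$ is $f_0:=\sup_{t\in\R}t(q-1)$, so it is $\HH_k$-convex. For $f_0,f_1,\dots,f_m$, the primal and dual problems of \cite{BBKY} read
\begin{gather}
\inf\ \sum_{i=1}^mf_i(x)\quad\text{s.t.}\quad q(x)=1,\tag{P}\\
\sup\ -\sum_{i=0}^mf_i^*(l_i)\quad\text{s.t.}\quad l_0,\dots,l_m\in\LL_k,\quad l_0+\dots+l_m=0.\tag{D}
\end{gather}
Their values are denoted by $v(P)$ and $v(D)$. Proposition~\ref{P:basic}(i) gives
\begin{equation}\label{vD}
v(D)=\sup\Big\{\inf_{q(x)=1}l(x):\ l\in\sum_{i=1}^m\partial f_i(0)\Big\}.
\end{equation}
All our lower bounds use part (ii) of the next proposition.

\begin{proposition}\label{P:dual}
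\begin{enumerate}
\item We have $0\le v(D)\le v(P)$. If \eqref{Incl} holds with some $K\ge1$, then $v(P)\le Kv(D)$.
\item Let $\mu_1,\dots,\mu_m$ be nonzero, nonnegative, finitely supported measures on $\R^n$. Suppose that $\int l\,d\mu_i$ does not depend on $i$ for any $l\in\LL_k$, and that $q>0$ on the support of $\mu_1$. Then
\[
v(D)\int q\,d\mu_1\le\sum_{i=1}^m\int f_i\,d\mu_i.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The first assertion follows from \eqref{vD}. The inequality $v(P)q\le\sum_if_i$ holds on $\{q>0\}$ by homogeneity, and elsewhere by nonnegativity. By \eqref{Incl}, the form $v(P)q/K$ is admissible in \eqref{vD}.

(ii) Let $l=\sum_il_i$ with $l_i\le f_i$, and suppose that $t:=\inf_{q=1}l$ is finite. Then $tq\le l$ on $\{q>0\}$, and so
\[
t\int q\,d\mu_1\le\sum_i\int l_i\,d\mu_1=\sum_i\int l_i\,d\mu_i\le\sum_i\int f_i\,d\mu_i.\qedhere
\]
\end{proof}

\subsection{A General Upper Bound}

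John's theorem states that every norm $\nu$ on an $N$-dimensional real space admits a quadratic form $Q$ with $Q\le\nu^2\le NQ$; see \cite[Lecture 3]{Ball}. The first step of the next proof is Barvinok's argument \cite{Bar}.

\begin{proposition}\label{P:upper}
Let $N:=\binom{n+k-1}k$. Then $\Gamma_k(n,m)\le N$ for all $m$, and $\Gamma_k(n,2)\le(N+1)/2$.
\end{proposition}

\begin{proof}
Let $f_i=\|\cdot\|_i^{2k}$, with dual unit ball $B_i^*$. The formula $\nu_i(Z):=\max_{u\in B_i^*}|\langle Z,u^{\otimes k}\rangle|$ defines a norm on the $N$-dimensional space of symmetric $k$-tensors, and $\nu_i(x^{\otimes k})^2=f_i(x)$. John's theorem gives a form $p_i(x):=Q_i(x^{\otimes k})$ in $\LL_k$ with $p_i\le f_i\le Np_i$.

Let $l\in\LL_k$ and $l\le\sum_if_i$. Then $l/N\le\sum_ip_i$, so $l/N\in\sum_i\partial f_i(0)$ by Proposition~\ref{P:basic}(ii). If $m=2$, write
\[
l=\tfrac12(l-Np_2+Np_1)+\tfrac12(l-Np_1+Np_2).
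\]
Since $l-Np_2\le f_1$, the first term is at most $\frac{N+1}2f_1$. Likewise, the second is at most $\frac{N+1}2f_2$.
\end{proof}

For $f_1,\dots,f_m\in\NN_k$, we have $v(P)>0$. Hence also $v(D)>0$, and $v(P)/v(D)\le\Gamma_k(n,m)$.

\section{Duality Gap for Quadratic Forms}\label{S3}

In this section $k=1$, which is the setting of the question in \cite{BBKY}.

\subsection{Arbitrary Number of Summands}

\begin{definition}
For $f\in\NN_1$, let $\tau(f)$ be the least number such that
\[
\E f\Big(\sum_j\xi_jx_j\Big)\le\tau(f)\sum_jf(x_j)
\]
for all finite families $(x_j)$ in $\R^n$, where $\xi_j$ are independent standard Gaussian variables.
\end{definition}

Thus $\tau(f)$ is the square of the Gaussian type 2 constant of the norm $\sqrt f$. The estimate $\tau(f)\le n$ is classical \cite{TJ}. We need its sharp form, and include the short proof.

\begin{lemma}\label{L:type}
Every $f\in\NN_1$ satisfies $\tau(f)\le1+\frac2\pi(n-1)$. Equality holds for $f=\|\cdot\|_{\ell_1}^2$.
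\end{lemma}

\begin{proof}
Let $\xi,\xi'$ be jointly Gaussian standard variables with correlation $\rho$. Expanding the even function $|\cdot|$ in orthonormal Hermite polynomials gives $\E|\xi\xi'|=\sum_{s\ge0}b_s^2\rho^{2s}$, where $b_0^2=2/\pi$ and $\sum_sb_s^2=1$. Hence
\begin{equation}\label{corr}
\E|\xi\xi'|\le\frac2\pi+\Big(1-\frac2\pi\Big)\rho^2.
\end{equation}

Let $f=\|\cdot\|^2$, and let $(x_j)$ be a finite family of nonzero vectors. Equip their span with the inner product for which $G:=\sum_j\xi_jx_j$ is a standard Gaussian vector. Write $x_j=\sqrt{c_j}\,u_j$, where $u_j$ is a unit vector for this inner product. Set $w_j:=\|u_j\|$ and $\rho_{ij}:=\langle u_i,u_j\rangle$. The operator $\sum_jc_ju_j\otimes u_j$ is the identity on the span. Consequently,
\[
\sum_jc_j\le n,\qquad\sum_jc_j\rho_{ij}^2=1,\qquad\|G\|\le\sum_jc_jw_j|\langle G,u_j\rangle|.
\]
By \eqref{corr},
\[
\E\|G\|^2\le\frac2\pi\Big(\sum_jc_jw_j\Big)^2+\Big(1-\frac2\pi\Big)\sum_{i,j}c_ic_jw_iw_j\rho_{ij}^2.
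\]
Put $W:=\sum_jc_jw_j^2=\sum_jf(x_j)$. The square is at most $nW$ by the Cauchy--Schwarz inequality. The double sum is at most $W$, because $2w_iw_j\le w_i^2+w_j^2$. This proves the bound.

For the $\ell_1$ norm and the standard basis, $W=n$ and $\E\|G\|_{\ell_1}^2=n+\frac2\pi n(n-1)$.
\end{proof}

We pair a quadratic form $l(x)=x^TAx$ with a symmetric matrix $M$ by $\langle l,M\rangle:=\operatorname{tr}(AM)$.

\begin{lemma}\label{L:support}
For $f\in\NN_1$, the support function of $\partial f(0)$ is
\[
\widehat f(M):=\inf\Big\{\sum_jf(x_j):\ \sum_jx_jx_j^T=M\Big\},
\]
where the sums are finite and $\inf\emptyset=+\infty$.
\end{lemma}

\begin{proof}
The set $\{(xx^T,f(x)):|x|=1\}\cup\{(0,1)\}$ is compact, and its convex hull misses the origin. The convex cone it generates is therefore closed, and so equals the epigraph of $\widehat f$. Thus $\widehat f$ is a proper lower semicontinuous sublinear function, and is the supremum of its linear minorants. Finally, $\langle l,\cdot\rangle\le\widehat f$ if and only if $l\le f$.
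\end{proof}

The next theorem shows that $\tau(f)$ is exactly the optimal factor for sums of linear images of $f$.

\begin{theorem}\label{T:type}
\begin{enumerate}
\item If $f_1,\dots,f_m\in\NN_1$, then $\gamma(f_1,\dots,f_m)\le\max_i\tau(f_i)$.
\item Let $f\in\NN_1$ and $0<t<\tau(f)$. There exist $m\ge2$ and invertible matrices $A_1,\dots,A_m$ such that $v(P)>t\,v(D)$ for $f_i:=f\circ A_i$ and $q:=|\cdot|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Set $K:=\max_i\tau(f_i)$, and let $l\in\LL_1$ satisfy $l\le\sum_if_i$. Given a positive semidefinite $M$, let $G$ be a centered Gaussian vector with covariance $M$. Whenever $M=\sum_jx_jx_j^T$, the vector $\sum_j\xi_jx_j$ has the law of $G$. Hence $\E f_i(G)\le K\widehat f_i(M)$, and
\[
\langle l,M\rangle=\E\,l(G)\le\sum_i\E f_i(G)\le K\sum_i\widehat f_i(M).
\]
For all other symmetric $M$, the last expression is $+\infty$. By Lemma~\ref{L:support}, it is the support function of $K\sum_i\partial f_i(0)$. This set is closed and convex, so it contains $l$.

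(ii) Choose $(x_j)$ with $\E f(\sum_j\xi_jx_j)>t\sum_jf(x_j)$. After adjoining sufficiently small vectors, we may assume that $M:=\sum_jx_jx_j^T$ is invertible. Put
\[
z_j:=M^{-1/2}x_j,\qquad h:=f\circ M^{1/2},\qquad W:=\sum_jh(z_j).
\]
Then $\sum_jz_jz_j^T=I$, and $\E h(G)>tW$ for a standard Gaussian vector $G$.

If $U$ is a uniformly distributed orthogonal matrix and $|x|=1$, then $\E h(Ux)=\E h(G)/n>tW/n$. The functions $h\circ U$ have a common Lipschitz constant on the unit sphere. Applying the law of large numbers on a sufficiently fine finite net, we find orthogonal matrices $U_1,\dots,U_m$ with
\[
\min_{|x|=1}\sum_{i=1}^mh(U_ix)>\frac{tmW}n.
\]
For $A_i:=M^{1/2}U_i$, the left-hand side is $v(P)$. The measures $\mu_i:=\sum_j\delta_{U_i^Tz_j}$ all have second moment matrix $I$. Moreover, $\int q\,d\mu_1=n$ and $\int f_i\,d\mu_i=W$. Proposition~\ref{P:dual}(ii) gives $v(D)\le mW/n$.
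\end{proof}

\begin{corollary}\label{C:exact}
For every $n\ge1$,
\[
\sup_{m\ge2}\Gamma_1(n,m)=\sup\frac{v(P)}{v(D)}=1+\frac2\pi(n-1),
\]
where the second supremum is over all $m\ge2$, all $f_1,\dots,f_m\in\NN_1$, and all $q\in\LL_1$ taking a positive value. It does not change if $q=|\cdot|^2$ is fixed.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{T:type}, Lemma~\ref{L:type} and Proposition~\ref{P:dual}(i).
\end{proof}

\begin{remark}
For special norms, Theorem~\ref{T:type}(i) gives a factor independent of $n$ and $m$. Let $f_i(x)=\|A_ix\|_{\ell_p}^2$ with injective $A_i$ and $2\le p<\infty$. Jensen's inequality and the triangle inequality in $\ell_{p/2}$ give $\tau(f_i)\le(\E|\xi_1|^p)^{2/p}$. For $p=4$, this yields $v(P)\le\sqrt3\,v(D)$.
\end{remark}

\subsection{Two Summands}

\begin{example}\label{E:plane}
On $\R^2$, let $q(x):=x_1^2+x_2^2$ and
\[
f_1(x):=(|x_1|+|x_2|)^2=q(x)+2|x_1x_2|,\qquad f_2(x):=2\max\{x_1^2,x_2^2\}=q(x)+|x_1^2-x_2^2|.
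\]
At $(\cos\theta,\sin\theta)$, the sum equals $2+|\sin2\theta|+|\cos2\theta|$, so $v(P)=3$. Let $\mu_1$ have unit masses at $(1,0)$ and $(0,1)$, and let $\mu_2$ have unit masses at $(1,\pm1)/\sqrt2$. Proposition~\ref{P:dual}(ii) gives $v(D)\le2$, and $l=2q$ attains this value in \eqref{vD}. Together with Proposition~\ref{P:upper}, this shows that $\Gamma_1(2,2)=3/2$.

Adding $x_3^2+\dots+x_n^2$ to $f_1$ and $f_2$ changes neither value. Hence \eqref{SR} fails for quadratic forms on $\R^n$ whenever $n\ge2$.
\end{example}

\begin{remark}
Some restriction on the summands is needed for a finite factor. In Example~\ref{E:plane}, the functions $f_1-q$ and $f_2-q$ belong to $\FF_1$ and are $\LL_1$-convex, each being a maximum of two forms. For this pair, the same measures give $v(D)=0$, while $v(P)=1$.
\end{remark}

We recall Kashin's theorem \cite{Kas} in the form presented in \cite[Lecture 4]{Ball}.

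\begin{lemma}\label{L:Kashin}
There is an absolute constant $\kappa_0>0$ such that, for every $n$, some orthogonal matrix $U$ satisfies $\max\{\|x\|_{\ell_1}^2,\|Ux\|_{\ell_1}^2\}\ge\kappa_0n|x|^2$ for all $x\in\R^n$.
\end{lemma}

\begin{proposition}\label{P:two}
For every $n$, there are $f_1,f_2\in\NN_1$ such that $v(P)/v(D)\ge\kappa_0n/2$ for $q=|\cdot|^2$. Consequently, $\kappa_0n/2\le\Gamma_1(n,2)\le(n+1)/2$.
\end{proposition}

\begin{proof}
Take $f_1:=\|\cdot\|_{\ell_1}^2$ and $f_2:=f_1\circ U$, with $U$ from Lemma~\ref{L:Kashin}. Then $v(P)\ge\kappa_0n$. Unit masses on the standard basis and on its image under $U^T$ give $v(D)\le2$ by Proposition~\ref{P:dual}(ii). The upper bound is in Proposition~\ref{P:upper}.
\end{proof}

\section{Duality Gap for Forms of Higher Degree}\label{S4}

Fix integers $r\ge k\ge2$. We use variables
\[
\omega=(u,a,b,c)\in\R^{2k}\times\R^r\times\R^r\times\R^r
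\]
and the abbreviations
\[
\alpha:=u_1\cdots u_k,\qquad\beta:=u_{k+1}\cdots u_{2k},\qquad z:=\frac{a+c}2.
\]
Let $\Omega:=\{0,1\}^{2k}\times(\{-1,1\}^r)^3$.

\begin{definition}
A point $\omega\in\Omega$ is \emph{admissible} if $\alpha(a-b)=0$ and $\beta(b-c)=0$.
\end{definition}

At an admissible point, $\alpha\beta=1$ forces $a=c$, and hence $\|z\|_{\ell_1}=r$. Thus $r^{2k}\alpha\beta$ is a minorant of $\|z\|_{\ell_1}^{2k}$ on the admissible set. We will let the vector $z$ be charged to either of two summands. The monomial $\alpha\beta$ already has degree $2k$, so no degree is left for a factor that detects which summand is charged. The signed measure constructed next turns this observation into a bound on $v(D)$.

\subsection{A Signed Measure with Vanishing Moments}

\begin{lemma}\label{L:rho}
There are a probability measure $\rho_0$ and signed measures $\rho_1,\rho_2$ on the set of triples $(a,b,c)\in(\{-1,1\}^r)^3$ with the following properties.
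\begin{enumerate}
\item Every polynomial of degree at most $2k$ has the same integral under all three measures.
\item We have $a=b=c$ on the support of $\rho_0$, $a=b$ on that of $\rho_1$, and $b=c$ on that of $\rho_2$.
\item For $i=1,2$, we have $\|\rho_i\|\le(2er/k)^k$, and $\|z\|_{\ell_1}\le k$ on the support of $\rho_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\one_J\in\{0,1\}^r$ for the indicator vector of $J$, and define
\[
\lambda:=\sum_{\substack{I\subset\{1,\dots,r\}\\|I|\le k}}\ \sum_{J\subset I}(-1)^{|I\setminus J|}\delta_{\one_J}.
\]
Applied to a multilinear polynomial $\varphi(s)$, the inner sum returns the coefficient of $\prod_{j\in I}s_j$. Therefore
\begin{equation}\label{extrap}
\int\varphi\,d\lambda=\varphi(\one)
\end{equation}
for every function $\varphi$ on $\{0,1\}^r$ that depends on at most $k$ coordinates. Also,
\[
\|\lambda\|\le2^k\sum_{j=0}^k\binom rj\le\Big(\frac{2er}k\Big)^k.
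\]

Let $\nu$ be the uniform probability measure on $\{-1,1\}^r$. For $\sigma\in\{-1,1\}^r$ and $s\in\{0,1\}^r$, put $\sigma^s:=((2s_j-1)\sigma_j)_{j=1}^r$. Let $\rho_0$ be the image of $\nu$ under $\sigma\mapsto(\sigma,\sigma,\sigma)$. Let $\rho_1$ and $\rho_2$ be the images of $\nu\otimes\lambda$ under
\[
(\sigma,s)\mapsto(\sigma,\sigma,\sigma^s)\qquad\text{and}\qquad(\sigma,s)\mapsto(\sigma^s,\sigma,\sigma),
\]
respectively. Property (ii) is immediate. Under both maps $z_j=s_j\sigma_j$, and points in the support of $\lambda$ have at most $k$ nonzero coordinates. This gives (iii).

To prove (i), take a monomial of degree at most $2k$, and let $d_j$ be its total degree in $a_j,b_j,c_j$. If some $d_j$ is odd, averaging over $\sigma_j$ shows that all three integrals vanish. Otherwise, at most $k$ of the $d_j$ are nonzero. Under either map, the monomial then becomes a function of at most $k$ coordinates of $s$, which is independent of $\sigma$ and equals $1$ at $s=\one$. By \eqref{extrap}, its integrals under $\rho_1$ and $\rho_2$ equal $1$. So does its integral under $\rho_0$.
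\end{proof}

\begin{lemma}\label{L:eta}
There is a signed measure $\eta$, supported on admissible points, such that:
\begin{enumerate}
\item $\int\varphi\,d\eta=0$ for every monomial $\varphi(\omega)$ of degree at most $2k$ other than $\alpha\beta$;
\item $\int\alpha\beta\,d(\eta^++\eta^-)=1$;
\item $2\int\|z\|_{\ell_1}^{2k}\,d\eta^-<(8erk)^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in\{0,1\}^{2k}$, set
\[
\rho^u:=\begin{cases}\rho_0&\text{if }\alpha=\beta=1,\\ \rho_1&\text{if }\beta=0,\\ \rho_2&\text{if }\alpha=0,\ \beta=1,\end{cases}
\qquad\text{and let}\qquad
\eta:=\sum_{u\in\{0,1\}^{2k}}(-1)^{u_1+\dots+u_{2k}}\,\delta_u\otimes\rho^u.
\]
By Lemma~\ref{L:rho}(ii), all points of the support are admissible.

(i) Write $\varphi=\varphi_1(u)\varphi_2(a,b,c)$. By Lemma~\ref{L:rho}(i),
\[
\int\varphi\,d\eta=\Big(\int\varphi_2\,d\rho_0\Big)\sum_u(-1)^{u_1+\dots+u_{2k}}\varphi_1(u).
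\]
The only monomial of degree at most $2k$ containing every $u_j$ is $\alpha\beta$. Hence $\varphi_1$ omits some $u_j$, and the sum is zero.

(ii) On $\Omega$, the function $\alpha\beta$ equals $1$ if $u=\one$ and $0$ otherwise. The restriction of $\eta$ to $\{u=\one\}$ is the probability measure $\delta_\one\otimes\rho_0$.

(iii) It follows that $\eta^-$ is supported on $\{u\ne\one\}$. By Lemma~\ref{L:rho}(iii), $\|z\|_{\ell_1}\le k$ on its support. By (i), $\eta$ has total mass zero, so
\[
2\|\eta^-\|=\|\eta\|\le1+(4^k-1)\Big(\frac{2er}k\Big)^k<\Big(\frac{8er}k\Big)^k.
\]
Multiplying by $k^{2k}$ completes the proof.
\end{proof}

\subsection{A Family of Problems with Large Duality Gap}

\begin{theorem}\label{T:constr}
Let $r\ge k\ge2$ and $n\ge4r+2k+1$. There exist $f_1,f_2\in\NN_k$ and a form $q\in\LL_k$ on $\R^n$, taking a positive value, such that
\[
v(P)\ge1\qquad\text{and}\qquad v(D)\le\Big(\frac{8ek}r\Big)^k.
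\]
\end{theorem}

\begin{proof}
Write the points of $\R^n$ as $x=(t,\omega,y,w)$. Here $t\in\R$, $\omega$ is as above, $y\in\R^r$, and $w$ collects the remaining coordinates, if any. Put
\[
h_1(x):=\|y\|_{\ell_1}^{2k},\qquad h_2(x):=\|z-y\|_{\ell_1}^{2k}.
\]

\textbf{Step 1: the measures.} Define
\[
J_1(\omega):=(1,\omega,0,0),\qquad J_2(\omega):=(1,\omega,z,0).
\]
Then $h_i\circ J_i=0$ and $h_1\circ J_2=h_2\circ J_1=\|z\|_{\ell_1}^{2k}$. Take $\eta$ from Lemma~\ref{L:eta}. Writing $J_i\eta^\pm$ for the image measures, set
\[
\mu_1:=J_1\eta^++J_2\eta^-,\qquad\mu_2:=J_2\eta^++J_1\eta^-.
\]
Let $l\in\LL_k$. The polynomial $l\circ J_2-l\circ J_1$ has degree at most $2k$ and vanishes when $a=c=0$. Thus it does not contain the monomial $\alpha\beta$, and Lemma~\ref{L:eta}(i) gives
\begin{equation}\label{moments}
\int l\,d\mu_2-\int l\,d\mu_1=\int(l\circ J_2-l\circ J_1)\,d\eta=0.
\end{equation}

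\textbf{Step 2: the norms.} For $\theta>0$, put $f_i(x):=h_i(x)+\theta|x|^{2k}$. The function $f_i^{1/(2k)}$ is the $\ell_{2k}$-sum of a seminorm and a norm, so $f_i\in\NN_k$. For $i=1,2$, we have $\int h_i\,d\mu_i=\int\|z\|_{\ell_1}^{2k}\,d\eta^-$. By Lemma~\ref{L:eta}(iii), we can fix $\theta$ so small that
\begin{equation}\label{cost}
\int f_1\,d\mu_1+\int f_2\,d\mu_2\le(8erk)^k.
\end{equation}

\textbf{Step 3: the constraint.} Since $k\ge2$, the following expressions define members of $\LL_k$:
\begin{align*}
p(x)&:=\alpha\beta-t^{k-2}\big(\alpha|a-b|^2+\beta|b-c|^2\big),\\
R(x)&:=|x|^{2k-4}\Big(|y|^2|z-y|^2+|w|^4+\sum_{j=1}^{2k}u_j^2(u_j-t)^2\\
&\hspace{7em}+\sum_{j=1}^r\big[(a_j^2-t^2)^2+(b_j^2-t^2)^2+(c_j^2-t^2)^2\big]\Big).
\end{align*}
The form $R$ is nonnegative. If $R(x)=0$ and $t=0$, then $\omega=0$ and $w=0$. In that case $z=0$, so $y=0$ as well. It follows that the zeros of $R$ are exactly the scalar multiples of the points of $Z:=J_1(\Omega)\cup J_2(\Omega)$.

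On $Z$, we have $h_1+h_2=\|z\|_{\ell_1}^{2k}$. Moreover, $p>0$ at a point of $Z$ only if $\alpha=\beta=1$ and $a=b=c$. At such a point, $p=1$ and $\|z\|_{\ell_1}=r$. Hence $r^{2k}p\le h_1+h_2$ on $Z$ and, by homogeneity, wherever $R=0$.

The continuous function $F:=h_1+h_2-r^{2k}p+\theta|\cdot|^{2k}$ is therefore positive at all zeros of $R$ on the unit sphere. Thus $R>0$ on the compact set $\{x:|x|=1,\ F(x)\le0\}$. For sufficiently large $\Lambda>0$, we obtain $F+\Lambda R\ge0$ on the sphere, and hence everywhere. Define
\[
q:=r^{2k}p+\theta|\cdot|^{2k}-\Lambda R\in\LL_k.
\]
Then $f_1+f_2-q=F+\Lambda R\ge0$, so $v(P)\ge1$.

\textbf{Step 4: the dual value.} Every point in the support of $\mu_1$ lies in $Z$ and has admissible $\omega$. At such a point, $R=0$ and $p=\alpha\beta$, so $q>r^{2k}\alpha\beta\ge0$. By Lemma~\ref{L:eta}(ii), $\int q\,d\mu_1\ge r^{2k}$. In view of \eqref{moments} and \eqref{cost}, Proposition~\ref{P:dual}(ii) yields
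\[
v(D)\le\frac{(8erk)^k}{r^{2k}}=\Big(\frac{8ek}r\Big)^k.\qedhere
\]
\end{proof}

We can now prove \eqref{Main2}.

\begin{theorem}\label{T:order}
There is an absolute constant $\kappa>0$ such that, for all $n,k\ge1$ and $m\ge2$,
\[
\kappa^k\Big(1+\frac nk\Big)^k\le\sup\frac{v(P)}{v(D)}\le\Gamma_k(n,m)\le\binom{n+k-1}k\le e^k\Big(1+\frac nk\Big)^k,
\]
where the supremum is over all pairs $f_1,f_2\in\NN_k$ and all $q\in\LL_k$ taking a positive value. For $k\ge2$, the supremum is at least $\big(n/(110k)\big)^k$.
\end{theorem}

\begin{proof}
Denote the supremum by $V$. By Proposition~\ref{P:dual}(i) and Remark~\ref{R:gamma}(iii),
\[
1\le V\le\Gamma_k(n,2)\le\Gamma_k(n,m).
\]
The upper bounds follow from Proposition~\ref{P:upper} and the inequality $\binom jk\le(ej/k)^k$.

Let $k\ge2$ and $n\ge20k$. The integer $r:=\lfloor(n-2k-1)/4\rfloor$ satisfies $r\ge(n-4k)/4\ge n/5\ge k$. By Theorem~\ref{T:constr},
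\[
V^{1/k}\ge\frac r{8ek}\ge\frac n{40ek}\ge\frac n{110k}.
\]
If $n<20k$, the same bound follows from $V\ge1$. For $k=1$, Proposition~\ref{P:two} gives $V\ge\kappa_0n/2$. With $\kappa_1:=\min\{1/110,\kappa_0/2\}$, we have in all cases
\[
V^{1/k}\ge\max\Big\{1,\frac{\kappa_1n}k\Big\}\ge\frac{\kappa_1}2\Big(1+\frac nk\Big).\qedhere
\]
\end{proof}

\begin{remark}
Different degrees are best compared on the scale of the norms, that is, through $(v(P)/v(D))^{1/(2k)}$. By Theorem~\ref{T:order}, the worst value of this quantity is of order $\sqrt{1+n/k}$. Keeping it bounded as $n\to\infty$ requires a degree at least proportional to $n$, even for two summands, and such a degree suffices.
\end{remark}

\section{Open questions}\label{S5}

\begin{enumerate}
\item[1.] Corollary~\ref{C:exact} gives the limit of $\Gamma_1(n,m)$ as $m\to\infty$. For fixed $m$, does $\Gamma_1(n,m)/n$ converge as $n\to\infty$? For $m=2$, the limit would be at most $1/2$, and so strictly below $2/\pi$.
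\item[2.] Theorem~\ref{T:order} determines $\Gamma_k(n,m)$ up to a factor $C^k$. For fixed $k\ge2$, does $n^{-k}\sup_m\Gamma_k(n,m)$ have a limit, and what is its value?
\item[3.] For fixed $n$, is $\sup_m\Gamma_k(n,m)$ bounded as $k\to\infty$? Proposition~\ref{P:upper} gives only $O(k^{n-1})$.
\end{enumerate}

\end{document}
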